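# A Dvoretzky theorem for matching pursuit: sharp rates across the transition phase of linear regression and LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching pursuit, and in particular coordinate descent with the Gauss-Southwell rule, is observed to slow down on least-squares problems whose number of features $d$ is close to the number of samples $n$. We determine the law of this slow phase on Gaussian data, for a large class of norms and covariances. Let $t$ be the number of iterations, counted in an explicit unit. For every step size up to the standard one, the training error is of order $t^{-1/2}$ and the test error of order $t^{1/2}$, until $t$ is of order $(1-d/n)^{-2}$. For small steps, the iterates follow a gradient flow that does not depend on the norm. This gives both curves explicitly, and shows that on isotropic data greedy selection gains exactly a factor $\pi/2$ over uniform selection. A penalty $\lambda$ ends the slow phase at a time of order $\lambda^{-4/3}$. The proofs rest on Dvoretzky's theorem, which makes the norm nearly Euclidean on the directions that remain to be fitted.

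## 1. Introduction

We consider least-squares problems, possibly penalized by a norm,
$$
\min_{\alpha\in\mathbb R^d}\ \big\{G(\alpha)\triangleq F(\alpha)+\lambda\|\alpha\|\big\},\qquad F(\alpha)=\frac1{2n}|P\alpha-y|^2. \tag{1}
$$
Here $P\in\mathbb R^{n\times d}$ holds $n$ samples of $d$ features, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is any norm on $\mathbb R^d$. The smoothness constant of $F$ in this norm is $L=\frac1n\max_{\|a\|\le1}|Pa|^2$. Matching pursuit with shrinkage $\nu\in(0,1]$ starts from $\alpha_0=0$ and iterates
$$
\alpha_{k+1}\in\arg\min_{\alpha}\ \langle\nabla F(\alpha_k),\alpha-\alpha_k\rangle+\frac{L}{2\nu}\|\alpha-\alpha_k\|^2+\lambda\|\alpha\|. \tag{2}
$$
For the $\ell_1$-norm and $\lambda=0$, this is coordinate descent with the Gauss-Southwell (GS) rule if $\nu=1$, and componentwise boosting if $\nu<1$. For $\lambda>0$ it is the regularized matching pursuit of Moucer, Taylor and Bach (2024).

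Moucer et al. (2024) found experimentally that the number of GS iterations needed to reach a given accuracy peaks sharply at $d\approx n$. They bounded the Łojasiewicz constant away from this threshold, and asked how the peak is related to double descent. The peak itself escapes their guarantees. At $d=n$ the Łojasiewicz constant is of order $n^{-3}$, so the linear bound is empty for about $n^3$ iterations. So is the $O(1/k)$ bound, which involves the radius of a sublevel set. Moreover, neither bound can show that the algorithm does slow down. For gradient descent one would diagonalize $P^\top P$, but (2) is nonlinear, discontinuous, and selects each atom many times.

Our starting point is that, after a transient, the iterates move mostly along the singular vectors of $P$ with small singular values. These span a random subspace of small relative dimension, on which the norm is nearly Euclidean by Dvoretzky's theorem. No single step lies near this subspace, but long sums of steps do. We turn this into two deterministic theorems: matching pursuit inherits the polynomial rates of gradient flow, and for small $\nu$ it follows the flow itself (Section 2). On Gaussian data, they give matching upper and lower bounds on the training and test errors for all $\nu\le1$, and exact curves as $\nu\to0$ (Section 3). For example, with the GS rule, isotropic features, noise variance $\sigma^2$ and $d=n$, we obtain throughout $n\ll\nu k\ll n^3$
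$$
F(\alpha_k)\asymp\sigma^2\sqrt{\frac{n}{\nu k}}\quad\text{for all }\nu\le1,\qquad F(\alpha_k)\sim\frac{\sigma^2}{2\pi}\sqrt{\frac{n}{\nu k}}\quad\text{as }\nu\to0. \tag{3}
$$
The length of the slow phase turns out to be the square of the height of the double descent peak. Finally, we locate the transition in $\lambda$ for the regularized method (Section 4).

### 1.1 Prior works

**Greedy algorithms.** Matching pursuit goes back to Mallat and Zhang (1993), and shrinkage to Friedman (2001). Guarantees adapted to the norm were given by Nutini et al. (2015) and Locatello et al. (2018). Without conditioning assumptions, the squared error of the pure greedy algorithm on the convex hull of the atoms has worst-case exponent about $0.36$ (Klusowski and Siegel, 2023), which is below the exponent $1/2$ in (3). Shrinkage improves the worst case (Nelson and Temlyakov, 2013), and slower rates on interpolation classes were studied by Livshits (2004). We borrow two ideas from this literature. The first, due to DeVore and Temlyakov (1996), is to control a product of powers of the residual and of a distance. The second is to measure the target by a $K$-functional (Barron et al., 2008).

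**Average-case analysis.** For linear methods, training and test curves are integrals against the Marchenko-Pastur law (Advani et al., 2020; Pedregosa and Scieur, 2020; Paquette et al., 2023). The formulas in Corollary 7 are edge limits of these known integrals. What is new is that they hold for matching pursuit. Double descent (Belkin et al., 2019) is understood for interpolators of minimum $\ell_2$-norm (Hastie et al., 2022) and of minimum $\ell_1$-norm (Li and Wei, 2021), but (2) need not converge to either. Tiomoko (2026) gives exact asymptotics for boosting with linear base learners, and for a bounded number of greedy rounds. Here the number of rounds is between $n$ and $n^3$.

**Nearly Euclidean sections.** Dvoretzky's theorem (Milman and Schechtman, 1986) has been used to analyze minimum-norm interpolators when $d\gg n$ (Kur and Pathak, 2026; Adamczak et al., 2026). We apply it when $d\approx n$, to the bottom of the spectrum and along a trajectory. Our comparison with gradient flow is a quantitative energy-dissipation argument, in the spirit of Sandier and Serfaty (2004).

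### 1.2 Assumptions

**Random data.** Sections 3 and 4 use the following model.

**Assumption A.** *We have $P=Z\Sigma^{1/2}$ and $y=P\alpha^\natural+\sigma\xi$, where $\Sigma\succ0$, $\alpha^\natural$ and $\sigma>0$ are deterministic, and all entries of $Z$ and $\xi$ are independent standard Gaussians.*

The excess test error is $R(\alpha)=|\Sigma^{1/2}(\alpha-\alpha^\natural)|^2$, and the signal-to-noise ratio is $\rho=R(0)/\sigma^2$. The distance to the threshold is $\delta=|n-d|/n$. We write $F_\star$ and $G_\star$ for the minima of $F$ and $G$.

**Parameters of the geometry.** With $U$ uniform on the unit sphere of $\mathbb R^d$, let
$$
M=\mathbb E\|\Sigma^{-1/2}U\|,\qquad \kappa=\frac1M\max_{|u|=1}\|\Sigma^{-1/2}u\|,\qquad h=\frac{\nu}{LM^2},\qquad t_k=kh. \tag{4}
$$
The number $M$ sets the unit of time, while $\kappa\ge1$ only affects the length of the transient. For the $\ell_1$-norm, $M=\mathbb E|U_1|\sum_i(\Sigma^{-1})_{ii}^{1/2}$, with $\mathbb E|U_1|\sim\sqrt{2/(\pi d)}$, and $\kappa^2\le\frac\pi2\max_i\Sigma_{ii}/\lambda_{\min}(\Sigma)$. If $\Sigma$ has bounded condition number, $\kappa$ is also bounded for the nuclear norm and for the $\ell_r$-norms with $1\le r\le2$. It is not bounded for the $\ell_\infty$-norm or the spectral norm.

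**Reduced variables.** Set $x=\Sigma^{1/2}(\alpha-\alpha^\natural)/\sigma$, $A=Z/\sqrt n$, $W=A^\top A$ and $N(v)=\|\Sigma^{-1/2}v\|/M$. Let $b$ be the projection of $\xi/\sqrt n$ on the range of $A$, and let $E(x)=|b-Ax|^2$. Then
$$
F-F_\star=\tfrac{\sigma^2}{2}E(x),\qquad R=\sigma^2|x|^2,\qquad |x_0|^2=\rho,\qquad h|Av|^2\le\nu N(v)^2\ \text{ for all } v.
$$
Write $E_k=E(x_k)$, $r_k=b-Ax_k$, $g_k=A^\top r_k$ and $\theta_k=N^\star(g_k)$, where $N^\star$ is the dual norm. With $\Lambda=\lambda M/\sigma$, the step $v=x_{k+1}-x_k$ of (2) minimizes
$$
-\langle g_k,v\rangle+\frac1{2h}N(v)^2+\Lambda N(x_k+v-x_0). \tag{5}
$$
For $\lambda=0$, every minimizer satisfies $N(v)=h\theta_k$ and $\langle g_k,v\rangle=h\theta_k^2$. Hence
$$
N(x_{k+1}-x_k)=h\theta_k,\qquad E_k-E_{k+1}=2\langle g_k,v\rangle-|Av|^2\ge(2-\nu)h\theta_k^2. \tag{6}
$$

The letters $c,C,p$ denote positive constants that may change from line to line. They are absolute, except that they depend on $\gamma$ in Theorems 2 and 3 and their proofs. We write $a\asymp a'$ when $ca'\le a\le Ca'$.

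## 2. Matching pursuit in a nearly Euclidean geometry

This section is deterministic: $A$ is any matrix, $b$ is any vector in its range, and $N$ is any norm. To cover penalized models later, we allow a small error in (6).

**Assumption B.** *The parameters $\eta\in(0,\frac1{10}]$, $T\ge\max(1,h)$, $S>0$, $\gamma\in(0,\frac23)$ and $t>0$ satisfy the following.*

- *(B1) For all $v\in\mathbb R^d$, $\ \big|N(v)^2-|v|^2\big|\le\eta|v|^2+T|Av|^2$.*
- *(B2) For all $k\ge0$, $\ N(x_{k+1}-x_k)\le(1+\eta)h\theta_k$ and $E_k-E_{k+1}\ge(1-\eta)(2-\nu)h\theta_k^2$.*
- *(B3) $E_0+|x_0|^2\le ST$, and $\mathcal K(\tau)\triangleq\min_x\{E(x)+|x|^2/\tau\}\le S\tau^{-\gamma}$ for $0<\tau\le t$.*

Condition (B1) says that $N$ is nearly Euclidean on the vectors that $A$ nearly annihilates. Condition (B3) says that ridge regression, and therefore gradient flow, converges at rate $\tau^{-\gamma}$.

For $i\le j$, (B2) and the Cauchy-Schwarz inequality give
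$$
\sum_{l=i}^{j-1}h\theta_l^2\le\frac{E_i-E_j}{(1-\eta)(2-\nu)},\qquad N(x_j-x_i)^2\le(1+\eta)^2(t_j-t_i)\sum_{l=i}^{j-1}h\theta_l^2. \tag{7}
$$
If $\theta_l\ge\vartheta>0$ for $i\le l<j$, then $h\theta_l\le h\theta_l^2/\vartheta$, so that
$$
N(x_j-x_i)\le\frac{1+\eta}{1-\eta}\cdot\frac{E_i-E_j}{\vartheta}. \tag{8}
$$
Finally, $A(x_j-x_i)=r_i-r_j$, so (7) and (B1) give
$$
|A(x_j-x_i)|^2\le4E_i,\qquad |x_j-x_i|^2\le8(t_j-t_i+T)E_i. \tag{9}
$$

### 2.1 A Lyapunov inequality

Unlike gradient descent, matching pursuit can move away from a good solution $x^\circ$. The next lemma limits this effect: up to small errors, $|x^\circ-x_k|^4E_k$ does not increase between the times at which $\theta_k$ first crosses successive thresholds.

**Lemma 1.** *Assume (B1) and (B2). Let $i\le j$ and $\vartheta>0$ satisfy $E_j>0$, $\theta_i\le\vartheta$, and $\theta_l\ge(1-\eta)\vartheta$ for $i\le l<j$. Let $x^\circ$ and $D$ satisfy $E(x^\circ)\le\eta^2E_i$, $|x^\circ-x_i|\le D$ and $TE_i\le\eta D^2$. Then, for an absolute constant $C_0$,*
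$$
|x^\circ-x_j|\le D\Big(\frac{E_i}{E_j}\Big)^{\beta}+\frac{C_0T\vartheta}{\eta},\qquad\beta=\frac14+C_0\eta.
$$

**Proof.** Let $v=x_j-x_i$, $\chi=1-E_j/E_i$ and $\ell=\chi E_i/\vartheta$. By (8), $N(v)\le(1+4\eta)\ell$. Expanding $E_j$ gives $2\langle g_i,v\rangle=\vartheta\ell+|Av|^2$. Since $\langle g_i,v\rangle\le\vartheta N(v)$, we get
$$
\langle g_i,v\rangle\ge\vartheta\ell/2,\qquad|Av|^2\le2\vartheta\ell.
$$
If $\ell\le2T\vartheta/\eta$, then (B1) gives $|v|\le5T\vartheta/\eta$, and the triangle inequality concludes. Otherwise $T|Av|^2\le\eta\ell^2$, and (B1) gives $|v|^2\le(1+C\eta)\ell^2$.

In that case let $e=x^\circ-x_i$ and $u=E_i/(\vartheta D)$, so that $\ell=\chi uD$. Since $|Ae-r_i|\le\eta|r_i|$, we have $\langle g_i,e\rangle\ge(1-\eta)E_i$ and $|Ae|^2\le4E_i$. We test the gradient against $w=e/D+v/\ell$:
$$
\vartheta N(w)\ge\langle g_i,w\rangle\ge(1-\eta)\,\vartheta\,(u+\tfrac12).
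$$
We have $|w|\le C$ and $T|Aw|^2\le10\eta$, so $N(w)^2\le|w|^2+C\eta$ by (B1). Therefore $u\le C$, and
$$
(u+\tfrac12)^2\le|w|^2+C\eta\le2+\frac{2\langle e,v\rangle}{D\ell}+C\eta.
$$
This bounds $\langle e,v\rangle$ from below, and yields
$$
\frac{|e-v|^2}{D^2}\le1+\chi u\big(2-(u+\tfrac12)^2\big)+\chi^2u^2+C\eta\chi. \tag{10}
$$
Put $a=u-\frac12\ge-\frac12$. Then $u(2-(u+\frac12)^2)=\frac12-\frac52a^2-a^3\le\frac12-2a^2$. Also $a\chi^2\le a^2\chi+\chi^3/4$, so $\chi^2u^2\le\chi^2/4+\chi^3/4+2a^2\chi$. The right-hand side of (10) is thus at most
$$
1+\frac\chi2+\frac{\chi^2}4+\frac{\chi^3}4+C\eta\chi\le(1-\chi)^{-1/2}(1+C\eta\chi)\le(1-\chi)^{-1/2-C\eta}.
$$
Since $e-v=x^\circ-x_j$, taking square roots ends the proof. ∎

### 2.2 Convergence guarantee

At rate $t^{-\gamma}$, the natural scale of distances is $E^{-(1-\gamma)/(2\gamma)}$. As $E$ decreases, this scale grows faster than the drift $E^{-1/4}$ allowed by Lemma 1 exactly when $\gamma<2/3$. Early errors are then forgotten.

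**Theorem 2.** *For each $\gamma\in(0,\frac23)$ there are $\eta_0,C,p$ with the following property. If Assumption B holds with $\eta\le\eta_0$ and $t=t_k\ge CT^p$, then*
$$
E_k+\frac{|x_k|^2}{t}\le C\,S\,t^{-\gamma}.
$$

**Proof.** See Appendix A. ∎

The theorem holds for every $\nu\le1$, and its conclusion involves neither the norm nor the radius of a sublevel set.

### 2.3 Small steps follow gradient flow

Let $\bar x$ solve $\dot{\bar x}=A^\top(b-A\bar x)$ with $\bar x(0)=x_0$. We compare residuals and iterates together, through $|v|_t^2\triangleq|Av|^2+|v|^2/t$.

**Theorem 3.** *For each $\gamma\in(0,\frac23)$ there are $\eta_0,C,p$ with the following property. Let $\omega\in[\nu,1]$. If Assumption B holds with $\eta\le\eta_0\omega$ and $t=t_k\ge C(T/\omega)^p$, then*
$$
|x_k-\bar x(t)|_t^2\le C\,\omega^{1-\gamma}\,S\,t^{-\gamma}.
$$

**Proof.** See Appendix B. ∎

## 3. The transition phase for linear regression

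We now work under Assumption A, with $\lambda=0$. Let $m=\min(n,d)$, let $s_1\le\dots\le s_m$ be the nonzero singular values of $A$, and let $b_i$ be the coordinates of $b$ on the corresponding left singular vectors. Throughout, $q$ is an integer with $q\ge\max(1,|n-d|)$. It trades the length of the time window against the probability of failure.

**Lemma 4.** *Let $\eta\in(0,\frac1{10}]$ and $T=C\kappa^6(1+\rho)\eta^{-7}$, and assume $(n/q)^2\ge T$. With probability at least $1-Ce^{-cq}$, we have $h\le C\kappa^2\le T$, condition (B1) holds, and (B3) holds with $\gamma=\frac12$, $S=C$ and $t=(n/q)^2$. On the same event,*
$$
s_j\asymp\frac jn\quad\text{and}\quad\frac{j}{2n}\le\sum_{i\le j}b_i^2\le\frac{2j}{n}\qquad\text{for }q\le j\le m, \tag{11}
$$
*and $s_1\ge c\delta$ if $q=|n-d|$.*

**Proof.** See Appendix C.1. ∎

### 3.1 Sharp rates for every step size

The length of the transient is $t_\circ=C(\kappa(1+\rho))^p$, where $C$ and $p$ are fixed large enough for all statements below. It is bounded when $\kappa$ and $\rho$ are.

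**Theorem 5.** *There is an absolute constant $c_\circ>0$ such that the following holds with probability at least $1-Ce^{-cq}$, for all $\nu\in(0,1]$, all choices of minimizers in (2), and all $k$.*

*(i) If $t_\circ\le t_k\le c_\circ(n/q)^2$, then*
$$
F(\alpha_k)-F_\star\asymp\frac{\sigma^2}{\sqrt{t_k}},\qquad R(\alpha_k)\asymp\sigma^2\sqrt{t_k}.
$$
*(ii) If $q=|n-d|$ and $t_\circ\le c_\circ\delta^{-2}\le t_k$, then*
$$
F(\alpha_k)-F_\star\le C\sigma^2\delta\,e^{-c\delta^2t_k},\qquad R(\alpha_k)\asymp\frac{\sigma^2}{\delta}.
$$

**Proof.** We may assume $(n/q)^2\ge t_\circ$. We work on the event of Lemma 4 with $\eta=\eta_0$. Condition (B2) holds by (6). We take $t_\circ\ge2T$ so large that Theorem 2 applies from time $t_\circ/2$ on.

(i) The upper bounds are Theorem 2. For the lower bounds, let $\varepsilon\in[q/n,\frac12]$ and project $b=(b-Ax)+Ax$ on the first $\lceil\varepsilon n\rceil$ left singular vectors. By (11),
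$$
\sqrt{\varepsilon/2}\le\sqrt{E(x)}+C\varepsilon|x|\qquad\text{for all }x. \tag{12}
$$
Since $|x_k|\le Ct_k^{1/4}$, the choice $\varepsilon=\sqrt{c_\circ/t_k}$ with $c_\circ$ small gives $E_k\ge ct_k^{-1/2}$. Since $E_k\le Ct_k^{-1/2}$, choosing for $\varepsilon$ a large multiple of $t_k^{-1/2}$ gives $|x_k|^2\ge ct_k^{1/2}$.

(ii) Let $w$ be the solution of $Aw=r_l$ of least Euclidean norm. Then $E_l=\langle g_l,w\rangle\le\theta_lN(w)$, and $N(w)^2\le(2s_1^{-2}+T)E_l\le C\delta^{-2}E_l$ by (B1). Thus $\theta_l^2\ge c\delta^2E_l$. By (6), we get $E_{l+1}\le e^{-c\delta^2h}E_l$ and $h\theta_l\le C\delta^{-1}(\sqrt{E_l}-\sqrt{E_{l+1}})$. Summing and using (B1), for all $i\le k$,
$$
E_k\le e^{-c\delta^2(t_k-t_i)}E_i,\qquad|x_k-x_i|^2\le C\delta^{-2}E_i. \tag{13}
$$
Let $i$ be the last index with $t_i\le c_\circ\delta^{-2}$. Theorem 2 gives $E_i\le C\delta$ and $|x_i|^2\le C/\delta$, and (13) gives both upper bounds. The lower bound on $|x_k|$ follows from (12), with $\varepsilon$ a large multiple of $\delta$. ∎

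Theorem 5 accounts for the peak seen by Moucer et al. (2024). For $Cq/n\le\epsilon\le c\,t_\circ^{-1/2}$, the number of iterations needed to reach $F-F_\star\le\sigma^2\epsilon$ is of order $LM^2/(\nu\epsilon^2)$. The slow phase lasts for order $LM^2/(\nu\delta^2)$ iterations on either side of the threshold, which is order $d/\delta^2$ for the GS rule on isotropic data.

The theorem also ties the peak to double descent. During the slow phase, $(F-F_\star)R\asymp\sigma^4$. Its duration $\delta^{-2}$ is the square of the final value of $R/\sigma^2$, up to constants.

### 3.2 Exact curves for small steps

Let $\bar\alpha$ solve $\dot{\bar\alpha}=-\Sigma^{-1}\nabla F(\bar\alpha)$ with $\bar\alpha(0)=0$. This is the flow $\bar x$ in the original variables. It does not involve the norm. It does involve $\Sigma$, which the algorithm never sees.

**Theorem 6.** *Let $\omega\in(0,1]$ and assume $(n/q)^2\ge t_\circ\omega^{-p}$. With probability at least $1-Ce^{-cq}$, for all $\nu\le\omega$ and all $k$ with $t_k\ge t_\circ\omega^{-p}$,*
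$$
\frac1n\big|P(\alpha_k-\bar\alpha(t_k))\big|^2+\frac1{t_k}\big|\Sigma^{1/2}(\alpha_k-\bar\alpha(t_k))\big|^2\le C\sqrt\omega\,\sigma^2\Big(\frac1{\sqrt{t_k}}+\frac qn\Big).
$$

**Proof.** Apply Lemma 4 with $\eta=\eta_0\omega$. Since $\mathcal K$ is nonincreasing, (B3) holds up to $t_k$ with $S=C\max(1,q\sqrt{t_k}/n)$. Theorem 3 concludes. ∎

For $z\ge0$, let $\mu_z$ be the measure with density $\sqrt{u-z^2/4}\,/(\pi u)$ on $(z^2/4,\infty)$. With $\zeta$ a standard Gaussian variable, define
$$
\Psi_F(z)=\mathbb E(\zeta-z)_+,\qquad\Psi_R(z)=\int\frac{(1-e^{-u})^2}{u}\,d\mu_z(u).
$$

**Corollary 7.** *Let $n\to\infty$ and $\nu\to0$, with $\kappa$ and $\rho$ bounded.*

*(i) Let $t\to\infty$ with $t/n^2\to0$ and $\delta\sqrt t\to z\in[0,\infty)$. Let $k$ be the first index with $t_k\ge t$. Then, in probability,*
$$
\frac{2\sqrt t}{\sigma^2}\big(F(\alpha_k)-F_\star\big)\to\Psi_F(z),\qquad\frac{R(\alpha_k)}{\sigma^2\sqrt t}\to\Psi_R(z).
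$$
*(ii) If $\delta\to0$ and $n\delta\to\infty$, the limit $\alpha_\infty$ of the iterates satisfies $\delta R(\alpha_\infty)/\sigma^2\to1$ in probability.*

**Proof.** See Appendix C.2. ∎

No relation between the speeds of these limits is required beyond those stated. The two curves are the same for all admissible norms and covariances, which enter only through the product $LM^2$. For the GS rule with $\Sigma=I$ and $d=n$, we have $L\to1$, $M^2\sim2n/\pi$ and $\Psi_F(0)=1/\sqrt{2\pi}$, which gives the second half of (3).

### 3.3 The gain of greedy selection

Coordinate descent with uniformly random coordinates and step $\nu/L$ has, as its mean iterate, gradient descent with step $\nu/(Ld)$. The latter is (2) for the Euclidean norm, with a shrinkage at most $\nu$. If $\Sigma$ has bounded condition number, its parameter satisfies $M^2\sim\operatorname{tr}(\Sigma^{-1})/d$. By Corollary 7, the GS rule with small steps traces the same curves, faster by the factor
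$$
\frac\pi2\cdot\frac{d\sum_i(\Sigma^{-1})_{ii}}{\big(\sum_i(\Sigma^{-1})_{ii}^{1/2}\big)^2}\ \ge\ \frac\pi2 .
$$

The same factor appears in the Łojasiewicz constant $\mu_L^F$, the largest $\mu$ such that $\frac12\|\nabla F\|_\star^2\ge\mu(F-F_\star)$ everywhere. Moucer et al. (2024) estimate it by semidefinite relaxations. Near the threshold it has an exact equivalent.

**Proposition 8.** *If $n\to\infty$ and $\delta\to0$ with $\kappa$ bounded, then $M^2\mu_L^F/s_1^2\to1$ in probability. In particular, for the $\ell_1$-norm and $\Sigma=I$, we have $\mu_L^F\sim\frac\pi2s_1^2/d$.*

**Proof.** In reduced variables, $M^2\mu_L^F$ is the infimum of $N^\star(A^\top r)^2$ over unit vectors $r$ in the range of $A$. On this range, the norm $r\mapsto N^\star(A^\top r)$ is dual to $r\mapsto\min\{N(w):Aw=r\}$. Hence
$$
(M^2\mu_L^F)^{-1}=\max_{|r|=1}\ \min_{Aw=r}N(w)^2 .
$$
By (B1), this lies between $(1-\eta)s_1^{-2}-T$ and $(1+\eta)s_1^{-2}+T$. It does not depend on $y$, so we may take $\rho=0$. Apply Lemma 4 with $\eta$ fixed and $q=\max(|n-d|,\lceil\sqrt n\rceil)$. Then $Ts_1^2\le CT(q/n)^2\to0$, and $\eta$ is arbitrary. ∎

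## 4. The transition phase for penalized linear models

We now let $\lambda>0$, which for the $\ell_1$-norm is the LASSO. During the slow phase $\theta_k$ is at least of order $t_k^{-3/4}$, while the penalty perturbs the gradient by at most $\Lambda$ in dual norm. The penalty should therefore be invisible until the time
$$
t_\lambda=\Lambda^{-4/3}=\Big(\frac{\sigma}{\lambda M}\Big)^{4/3}.
$$

**Theorem 9.** *There is an absolute constant $c_\bullet>0$ with the following property. Assume $t_\circ\le c_\bullet t_\lambda$ and $t_\lambda\le(n/q)^2$. With probability at least $1-Ce^{-cq}$, the following holds for all $\nu\in(0,1]$, all choices of minimizers in (2), and all $k$.*

*(i) If $t_\circ\le t_k\le c_\bullet t_\lambda$, then $G(\alpha_k)-G_\star\asymp\sigma^2/\sqrt{t_k}$ and $R(\alpha_k)\asymp\sigma^2\sqrt{t_k}$.*

*(ii) If $t_k\ge c_\bullet t_\lambda$, then $G(\alpha_k)-G_\star\le C\sigma^2\sqrt{t_\lambda}/t_k$ and $R(\alpha_k)\asymp\sigma^2\sqrt{t_\lambda}$.*

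**Proof.** See Appendix D. ∎

A penalty thus ends the slow phase and caps the test error at the same scales as a distance $\delta=(\lambda M/\sigma)^{2/3}$ from the threshold.

## Conclusion and future works

Near $d=n$, the rate of matching pursuit is set by the small singular values of the data, and the geometry only fixes the unit of time. This gives the order of the training and test errors for every step size up to the standard one, and their exact values for small steps.

Several questions remain open. For fixed $\nu$, including $\nu=1$, we do not identify the constant in front of $t^{-1/2}$, and the exponential bound in Theorem 5(ii) has no matching lower bound. Norms for which $\kappa$ grows like a power of $d$, such as those behind sign descent and spectral descent, need a substitute for (B1). Finally, Section 2 uses no randomness, so extending it to other designs, such as random features, amounts to proving (B1) and (B3) for them.

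## Appendix

| Appendix | Content |
|---|---|
| A | Rate for every step size (Theorem 2) |
| B | Comparison with gradient flow (Theorem 3) |
| C | Gaussian estimates (Lemma 4 and Corollary 7) |
| D | Regularized matching pursuit (Theorem 9) |

## A. Proof for Theorem 2

We first chain Lemma 1 over the iterations that divide the error by a factor $K$.

**Lemma 10.** *Assume (B1) and (B2). Let $K\ge2$ and let $\mathcal E>0$ satisfy $E_i\le\mathcal E$. Let $x^\circ$ and $D$ satisfy $E(x^\circ)\le\eta^2\mathcal E/K$, $|x^\circ-x_i|\le D$ and $T\mathcal E\le\eta^2D^2$. Then the first index $j\ge i$ with $E_j\le\mathcal E/K$ is finite and, for an absolute constant $C_1$,*
$$
|x^\circ-x_j|\le C_1K^\beta D,\qquad t_j-t_i\le C_1K^{2+2\beta}D^2/\mathcal E.
$$

**Proof.** We may assume $j>i$. For $s=0,1,\dots$, let $\vartheta_s=(1-\eta)^s\mathcal E/D$, and let $k_s$ be the first index $l\ge i$ with $\theta_l\le\vartheta_s$. It is finite by (7).

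For $i\le l\le k_0$, (8) gives $N(x_l-x_i)\le\frac{11}9D$. With (B1) and $|A(x_l-x_i)|^2\le4\mathcal E$, we get $|x^\circ-x_l|\le3D$.

Now let $k_0<l<j$. Since $b$ is in the range of $A$, the gradient does not vanish before time $j$. Hence $k_s\le l<k_{s+1}$ for some $s$. Apply Lemma 1 successively on $[k_0,k_1],\dots,[k_s,l]$, with thresholds $\vartheta_0,\dots,\vartheta_s$. We start from the distance bound $3D$ and use each conclusion as the next bound. The hypotheses hold because these bounds increase and the errors stay in $(\mathcal E/K,\mathcal E]$. The ratios of errors telescope, so
$$
|x^\circ-x_l|\le K^\beta\Big(3D+\frac{C_0T}{\eta}\sum_{s\ge0}\vartheta_s\Big)=K^\beta\Big(3D+\frac{C_0T\mathcal E}{\eta^2D}\Big)\le(3+C_0)K^\beta D.
$$
For $i\le l<j$, (B1) now gives $N(x^\circ-x_l)\le CK^\beta D$. Therefore
$$
(1-\eta)\mathcal E/K\le(1-\eta)E_l\le\langle g_l,x^\circ-x_l\rangle\le C\theta_lK^\beta D.
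$$
Inserting this lower bound on $\theta_l$ in (7) shows that $j$ is finite and bounds $t_j-t_i$. Finally, $|x_j-x_{j-1}|^2\le16T\mathcal E\le D^2$ by (9). ∎

**Proof of Theorem 2.** By rescaling $b$ and the iterates we may take $S=1$. Conditions (B1) and (B2) only weaken as $\eta$ grows, so we may take $\eta=\eta_0$. Let $a=(1-\gamma)/(2\gamma)>\frac14$. Choose $\eta_0$ so that $\beta<a$, and then $K\ge8$ so that $(C_1+2)K^{\beta-a}\le\frac12$. Define
$$
\mathcal E_j=TK^{-j},\qquad\tau_j=\mathcal E_j^{-1/\gamma},\qquad\varrho_j=\sqrt{\tau_j\mathcal E_j}=\mathcal E_j^{-a},\qquad Q=(K/\eta^2)^{1/\gamma}.
$$
Let $i_j$ be the first index with $E_{i_j}\le\mathcal E_j$, so that $i_0=0$. Set
$$
D_j=|x_{i_j}|+\sqrt Q\,\varrho_j+\sqrt{T\mathcal E_j}/\eta,\qquad B_j=D_j/\varrho_j.
$$
Suppose $Q\tau_j\le t$. By (B3), the minimizer $x^\circ$ in $\mathcal K(Q\tau_j)$ satisfies $E(x^\circ)\le\eta^2\mathcal E_j/K$ and $|x^\circ|\le\sqrt Q\varrho_j$. Lemma 10 applies at $i_j$ with $D=D_j$, and gives
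$$
D_{j+1}\le(C_1+2)K^\beta D_j+\sqrt Q\,\varrho_{j+1},\qquad t_{i_{j+1}}-t_{i_j}\le CB_j^2\tau_j.
$$
Since $\varrho_{j+1}=K^a\varrho_j$, we get $B_{j+1}\le B_j/2+\sqrt Q$. Also $B_0\le CT^{1+a}$ by (B3). As $\tau_{j+1}\ge8\tau_j$, summing gives, for every $J\ge0$ with $Q\tau_J\le t$,
$$
B_J^2\le C_2\big(1+4^{-J}T^{2+2a}\big),\qquad t_{i_J}\le C_2\big(1+4^{-J}T^{2+2a}\big)\tau_J,
$$
where we may assume $C_2\ge Q$.

Let $J$ be the largest integer with $2C_2\tau_J\le t$. Then $\tau_J\asymp t$. Since $\tau_J\le K^{J/\gamma}$, the condition $t\ge CT^p$ ensures $4^J\ge T^{2+2a}$ for suitable $C$ and $p$. Hence $i_J\le k$ and $B_J\le C$. It follows that $E_k\le\mathcal E_J\le Ct^{-\gamma}$. By (9), $|x_k|\le D_J+\sqrt{8(t+T)\mathcal E_J}\le Ct^{(1-\gamma)/2}$. ∎

## B. Proof for Theorem 3

Take $S=1$ and $p\ge5$. Write $\bar x(t)=e^{-tW}x_0+\hat x(t)$, where $\hat x$ is the flow started at $0$. Since $|e^{-tW}x_0|_t^2\le2|x_0|^2/t\le2\omega t^{-\gamma}$, it suffices to compare $x_k$ with $\hat x(t)$.

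Let $s_i$ be the nonzero singular values of $A$, let $b_i$ be the corresponding coordinates of $b$, and set $u_i=ts_i^2$. Then
$$
\mathcal K(t)=\sum_i\frac{b_i^2}{1+u_i},\qquad E(\hat x(t))=\sum_ib_i^2e^{-2u_i},\qquad\frac{|\hat x(t)|^2}{t}=\sum_ib_i^2\frac{(1-e^{-u_i})^2}{u_i}. \tag{14}
$$
The last two sums are at most $2\mathcal K(t)$. For $\omega\ge\frac1{20}$ the claim thus follows from Theorem 2, and we assume $\omega<\frac1{20}$.

**Step 1: cutting the trajectory into blocks.** We have $k\ge t/T\ge\omega^{-5}$. Let $k_*=\lceil\omega k\rceil$, $\ell=\lceil\omega^2k\rceil$ and $H=\ell h$, so that $\omega^2t\le H\le2\omega^2t$. Let $k_0$ minimize $\theta_l$ over $k_*\le l<2k_*$. Then $\omega t\le t_{k_*}\le t_{k_0}\le4\omega t$. Theorem 2 and (7) give
$$
E_{k_*}\le C(\omega t)^{-\gamma},\qquad|x_{k_0}|^2\le C(\omega t)^{1-\gamma},\qquad H\theta_{k_0}^2\le4\omega E_{k_*}. \tag{15}
$$
Split the integers of $(k_0,k)$ into residue classes modulo $\ell$. Let $k_1<\dots<k_{J-1}$ be the class on which the sum of $\theta_l^2$ is smallest, and set $k_J=k$. Then $k_{j+1}-k_j\le\ell$, $\ |JH-t|\le4\omega t$, and $3\le J\asymp\omega^{-2}$. Moreover,
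$$
H\sum_{j=1}^{J-1}\theta_{k_j}^2\le\sum_{l=k_0}^{k-1}h\theta_l^2\le\Big(\frac12+C\omega\Big)\Gamma,\qquad\Gamma\triangleq E_{k_0}-E_k, \tag{16}
$$
where the last inequality uses (7) and $\nu,\eta\le\omega$.

**Step 2: comparison with the implicit Euler scheme.** Let $\tilde x_0=x_{k_0}$ and $\tilde x_{j+1}=\tilde x_j+HA^\top\tilde r_{j+1}$, where $\tilde r_j=b-A\tilde x_j$. Write $v_j=x_{k_{j+1}}-x_{k_j}$ and $\tilde v_j=\tilde x_{j+1}-\tilde x_j$. Expanding gives
$$
|\tilde r_j|^2-|\tilde r_{j+1}|^2=\frac2H|\tilde v_j|^2+|A\tilde v_j|^2, \tag{17}
$$
$$
\langle r_{k_j},\tilde r_j\rangle-\langle r_{k_{j+1}},\tilde r_{j+1}\rangle=\langle g_{k_j},\tilde v_j\rangle+\frac1H\langle v_j,\tilde v_j\rangle.
$$
We use these identities to compute the increments of $|r_{k_j}-\tilde r_j|^2$. In the result we substitute
$$
2\langle g_{k_j},\tilde v_j\rangle\le H\theta_{k_j}^2+\frac{N(\tilde v_j)^2}{H},\qquad2\langle v_j,\tilde v_j\rangle=|v_j|^2+|\tilde v_j|^2-|v_j-\tilde v_j|^2.
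$$
Summing over $0\le j<J$ gives
$$
|r_k-\tilde r_J|^2+\frac1H\sum_j|v_j-\tilde v_j|^2\le-\Gamma+H\sum_j\theta_{k_j}^2+\frac1H\sum_j|v_j|^2+\frac1H\sum_j\big(N(\tilde v_j)^2-|\tilde v_j|^2\big).
$$
We bound the three sums on the right in turn.

- By (15) and (16), the first is at most $4\omega E_{k_*}+(\frac12+C\omega)\Gamma$.
- By (B1), $|v_j|^2\le(N(v_j)^2+4TE_{k_0})/(1-\eta)$. By (7) and (16), the second is therefore at most $(\frac12+C\omega)\Gamma+8JTE_{k_0}/H$.
- By (B1) and (17), the third is at most $(\eta+T/H)E_{k_0}$.

The two terms $\Gamma/2$ cancel $-\Gamma$. Since $\Gamma\le E_{k_0}\le E_{k_*}$ and $JT/H\le C\omega^{-4}T/t\le C\omega$, the right-hand side is at most $C\omega E_{k_*}$. Finally, $|x_k-\tilde x_J|^2\le J\sum_j|v_j-\tilde v_j|^2$ and $JH\le2t$. Hence
$$
|x_k-\tilde x_J|_t^2\le C\omega E_{k_*}\le C\omega^{1-\gamma}t^{-\gamma}.
$$

**Step 3: back to the flow.** We have $\tilde x_J=(I+HW)^{-J}x_{k_0}+x'$, where $x'$ is the $J$-th implicit Euler iterate from $0$. Since $s^2(1+Hs^2)^{-2J}\le1/(2JH)$ for all $s$, (15) gives
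$$
\big|(I+HW)^{-J}x_{k_0}\big|_t^2\le2|x_{k_0}|^2/t\le C\omega^{1-\gamma}t^{-\gamma}.
$$
Next, $|x'-\hat x(t)|_t^2=\sum_ib_i^2(1+1/u_i)\phi(u_i)^2$, where $\phi(u)=(1+u'/J)^{-J}-e^{-u}$ and $u'=uJH/t$. We have $|e^{-u'}-e^{-u}|\le4\omega ue^{-u/2}$. Since $J\ge3$, we also have
$$
0\le\Big(1+\frac{u'}J\Big)^{-J}-e^{-u'}\le\Big(1+\frac{u'}J\Big)^{-J}\Big(u'-J\log\Big(1+\frac{u'}J\Big)\Big)\le\frac{u'^2}{2J(1+u'/3)^3}.
$$
So $|\phi(u)|\le C\omega u/(1+u)^2$, and $|x'-\hat x(t)|_t^2\le C\omega^2\mathcal K(t)\le C\omega^2t^{-\gamma}$. The triangle inequality concludes. ∎

## C. Estimates for Gaussian data

### C.1 Proof for Lemma 4

We use three known results.

1. *(Dvoretzky-Milman; Milman and Schechtman, 1986.)* Let $N\le\kappa|\cdot|$ be a norm on $\mathbb R^d$ with $\mathbb EN(U)=1$. Let $V$ be a uniformly random subspace of dimension at most $c_0\eta^3d/\kappa^2$, where $c_0\le1$ is absolute. With probability at least $1-Ce^{-c\eta^2d/\kappa^2}$, we have $\big|N(v)-|v|\big|\le\frac\eta5|v|$ for all $v\in V$.
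2. *(Szarek, 1991; Wei, 2016, Corollary 1.11.)* The $j$-th smallest singular value of an $m\times m$ standard Gaussian matrix lies in $[cj/\sqrt m,\,Cj/\sqrt m]$ with probability at least $1-e^{-cj}$.
3. *(Rudelson and Vershynin, 2009, Theorem 1.1.)* For $m'\ge m$, the smallest singular value of an $m'\times m$ standard Gaussian matrix is at most $\varepsilon(\sqrt{m'}-\sqrt{m-1})$ with probability at most $(C\varepsilon)^{m'-m+1}+e^{-cm'}$.

**Spectrum and noise.** The hypothesis $(n/q)^2\ge T$ gives $q\le n/4$. Let $s'_j$ be the increasing singular values of a fixed $m\times m$ submatrix of $A$. By interlacing, $s_j\ge s'_j$, and $s_j\le s'_{j+q}$ if $j\le m-q$. For $j>m-q\ge n/2$ we use $s_m\le3$, which fails with probability at most $Ce^{-cn}$. Result 2 and a union bound over $j\ge q$ give the first part of (11).

Given $A$, the variables $\sqrt n\,b_i$ are independent standard Gaussians. Chi-squared tail bounds and a union bound give the second part of (11). If $q=|n-d|$, result 3 gives $s_1\ge c\delta$. Testing $h|Av|^2\le N(v)^2$ on a top singular vector gives $h\le\kappa^2/s_m^2\le C\kappa^2$.

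**Condition (B1).** Let $j=\lfloor c_0\eta^3d/\kappa^2\rfloor$. If the constant in $T$ is large, then $j\ge2q$. Let $V$ be the span of the eigenvectors of $W$ for its $j$ smallest eigenvalues. This space contains the kernel, whose dimension is at most $q$. It is almost surely well defined, and it is uniformly distributed by rotation invariance. Result 1 applies to it, with failure probability at most $Ce^{-cq}$.

On $V^\perp$ we have $|Av|\ge s_{j-q}|v|\ge\varepsilon|v|$, with $\varepsilon=c\eta^3/\kappa^2$. The component of any $v$ in $V^\perp$ thus has length at most $|Av|/\varepsilon$. Therefore
$$
\big|N(v)-|v|\big|\le\Delta\triangleq\frac\eta5|v|+\frac{2\kappa}{\varepsilon}|Av|.
$$
By Young's inequality,
$$
\big|N(v)^2-|v|^2\big|\le2|v|\Delta+\Delta^2\le\eta|v|^2+\frac{60\kappa^2}{\eta\varepsilon^2}|Av|^2,
$$
which is (B1).

**Condition (B3).** By (11), $E_0+|x_0|^2\le C(1+\rho)$. Let $0<\tau\le(n/q)^2$ and $j_0=\lceil n/\sqrt\tau\rceil$, so that $q\le j_0\le2n/\sqrt\tau$. In $\mathcal K(\tau)=\sum_ib_i^2/(1+\tau s_i^2)$, the indices $i\le j_0$ contribute at most $2j_0/n$. The indices $2^lj_0<i\le2^{l+1}j_0$ satisfy $\tau s_i^2\ge c4^l$, and contribute at most $C2^{-l}j_0/n$. Summing over $l\ge0$ gives $\mathcal K(\tau)\le C/\sqrt\tau$. ∎

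### C.2 Proof for Corollary 7

We need the Marchenko-Pastur law at the scale $1/t$. We derive it by the usual leave-one-out argument.

**Lemma 11.** *Let $t\to\infty$, $t/n^2\to0$ and $\delta\sqrt t\to z<\infty$. If $(1+u)f(u)$ extends continuously to $[0,\infty]$, then $\sqrt t\sum_ib_i^2f(ts_i^2)\to\int f\,d\mu_z$ in probability.*

**Proof.** Let $m'=\max(n,d)$. Let $a_1,\dots,a_{m'}\in\mathbb R^m$ be the columns of whichever of $A$ and $A^\top$ has $m$ rows, and let $B=\sum_la_la_l^\top$. Fix $w>0$ and set
$$
\varepsilon=\frac wt,\qquad X=\varepsilon\operatorname{tr}(B+\varepsilon I)^{-1}=\sum_i\frac{w}{w+ts_i^2}.
$$
Apply (11) with $q=\max(|n-d|,\lceil n/\sqrt t\rceil)\to\infty$. With probability tending to one, $Y=\sqrt tX/n$ stays between two positive constants. In particular, $X\to\infty$ and $X/(n\varepsilon)\to\infty$.

Let $B_l=B-a_la_l^\top$, $\ Q_l=a_l^\top(B_l+\varepsilon I)^{-1}a_l$ and $X_l=\varepsilon\operatorname{tr}(B_l+\varepsilon I)^{-1}$. By interlacing, $X\le X_l\le X+1$. The Sherman-Morrison formula gives $m-X=\sum_lQ_l/(1+Q_l)$, that is,
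$$
\sum_l\frac1{1+Q_l}=\delta n+X. \tag{18}
$$
Given $B_l$, the variable $V_l=n\varepsilon Q_l$ is a sum of independent $\chi^2_1$ variables with weights in $[0,1]$ adding up to $X_l$. Its conditional variance is at most $2X_l$. If $X_l>4$, then
$$
\mathbb E[V_l^{-2}\mid B_l]=\int_0^\infty s\,\mathbb E[e^{-sV_l}\mid B_l]\,ds\le\int_0^\infty s(1+2s)^{-X_l/2}ds=\frac1{(X_l-2)(X_l-4)}.
$$
By the Cauchy-Schwarz inequality, on the event $X_l\ge8$,
$$
\mathbb E\bigg[\Big|\frac{1+X_l/(n\varepsilon)}{1+Q_l}-1\Big|\ \bigg|\ B_l\bigg]\le\mathbb E\bigg[\frac{|X_l-V_l|}{V_l}\ \bigg|\ B_l\bigg]\le\frac C{\sqrt{X_l}}.
$$
We average over $l$ and use Markov's inequality. Then (18) becomes $X(\delta n+X)=(1+o_{\mathbb P}(1))\,n^2\varepsilon$. Thus $Y(z+Y)\to w$, and
$$
Y\to\sqrt{z^2/4+w}-z/2=\int\frac{w}{w+u}\,d\mu_z(u).
$$
The functions $(1+u)/(w+u)$, for $w>0$, span a dense subspace of $C[0,\infty]$, by partial fractions and the Stone-Weierstrass theorem. Hence $\frac{\sqrt t}n\sum_if(ts_i^2)\to\int f\,d\mu_z$ in probability. The left-hand side is the mean of $\sqrt t\sum_ib_i^2f(ts_i^2)$ given $A$. The conditional variance is $\frac{2t}{n^2}\sum_if(ts_i^2)^2=O_{\mathbb P}(\sqrt t/n)$, which tends to zero. ∎

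**Proof of Corollary 7.** (i) Take $q$ as in the proof of Lemma 11, so that $q/n=O(t^{-1/2})$. Theorem 6, with $\omega$ fixed and arbitrarily small, gives $\sqrt t\,|x_k-\bar x(t_k)|_t^2\to0$ in probability. Also $|\bar x(t_k)-\hat x(t_k)|_t^2\le2\rho/t$. Since $0\le t_k-t\le h$, the singular value expansion gives $|\hat x(t_k)-\hat x(t)|_t^2\le C(h/t)^2\mathcal K(t)$. We may therefore replace $x_k$ by $\hat x(t)$.

By (14) and Lemma 11, the two limits are $\int e^{-2u}d\mu_z$ and $\Psi_R(z)$. To compute the first, integrate $\int ue^{-su}d\mu_z(u)=e^{-sz^2/4}/(2\sqrt\pi s^{3/2})$ over $s\ge2$, substitute $s=2w^2$, and integrate by parts:
$$
\int e^{-2u}d\mu_z(u)=\int_1^\infty\frac{e^{-w^2z^2/2}}{\sqrt{2\pi}\,w^2}\,dw=\frac{e^{-z^2/2}}{\sqrt{2\pi}}-z\,\mathbb P(\zeta>z)=\Psi_F(z).
$$

(ii) Fix a large $z$ and take $t=z^2/\delta^2$. By (13) and Theorem 5(ii), with probability tending to one the iterates converge and $\delta|x_\infty-x_k|^2\le Ce^{-cz^2}$. By (i), $\delta|x_k|^2\to z\Psi_R(z)$. Finally $\int u^{-1}d\mu_z=1/z$, so $z\Psi_R(z)\to1$ as $z\to\infty$. ∎

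## D. Proof for Theorem 9

We work on the event of Lemma 4 with $\eta=\eta_0$. Let $t_*=CT^p\ge T$ be the threshold of Theorem 2. We take $t_\circ\ge2t_*^4$ and $c_\bullet\le\min(c_\circ,1)$. The constants in Steps 1 to 3 do not depend on $c_\bullet$.

**Step 1: a regularized step satisfies (B2) when $\theta_k\ge4\Lambda/\eta$.** By optimality in (5), there is $g'$ with $N^\star(g'-g_k)\le\Lambda$ such that the step $v$ minimizes $-\langle g',v\rangle+N(v)^2/(2h)$. With $\theta'=N^\star(g')$, we have $N(v)=h\theta'$ and $\langle g',v\rangle=h\theta'^2$. Hence
$$
E_k-E_{k+1}\ge2h\theta'^2-2\Lambda h\theta'-\nu h\theta'^2\ge(2-\nu)h\theta'(\theta'-2\Lambda).
$$
Since $|\theta'-\theta_k|\le\Lambda\le\eta\theta_k/4$, both inequalities of (B2) follow.

**Step 2: this condition holds up to time $c_\bullet t_\lambda$.** Consider the auxiliary sequence that takes regularized steps until the first index with $\theta_l<4\Lambda/\eta$, and unregularized steps from then on. It satisfies (B2). The proof of Theorem 5(i) uses only Assumption B and (11), so it applies to this sequence.

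Let $t=t_k\in[t_\circ/2,c_\bullet t_\lambda]$. For every $l\le k$ we then have
$$
E_l\ge E_k\ge c/\sqrt t,\qquad|x_l|^2\le C\sqrt t.
$$
The second bound is Theorem 2 if $t_l\ge t_*$. Otherwise it follows from (9), which gives $|x_l|^2\le Ct_*^2$.

Let $x^\circ$ be the minimizer in $\mathcal K(C_3t)$, where $C_3$ is a large absolute constant and $c_\bullet\le1/C_3$. By (B3), $E(x^\circ)\le E_k/4$ and $|x^\circ|^2\le C\sqrt t$. Using (B1) and $TE_0\le CT^2\le C\sqrt t$, we obtain
$$
E_l/2\le\langle g_l,x^\circ-x_l\rangle\le\theta_lN(x^\circ-x_l)\le C\theta_lt^{1/4}.
$$
Thus $\theta_l\ge ct^{-3/4}\ge c\,c_\bullet^{-3/4}\Lambda$, which exceeds $4\Lambda/\eta$ if $c_\bullet$ is small. The auxiliary sequence therefore coincides with regularized matching pursuit up to index $k$. In particular, $E_k\asymp t^{-1/2}$ and $|x_k|^2\asymp t^{1/2}$.

**Step 3: part (i).** Let $\mathcal G(x)=E(x)/2+\Lambda N(x-x_0)=(G-F_\star)/\sigma^2$, with minimum $\mathcal G_\star\ge0$. By (B1), $N(x_k-x_0)\le Ct^{1/4}$. Since $\Lambda\le t^{-3/4}$, we get $\mathcal G(x_k)\asymp t^{-1/2}$. The same estimate at the minimizer in $\mathcal K(t_\lambda)$ gives $\mathcal G_\star\le Ct_\lambda^{-1/2}$. This is at most $\mathcal G(x_k)/2$ if $c_\bullet$ is small, which proves (i). We now fix $c_\bullet$.

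**Step 4: part (ii).** Let $i$ be the last index with $t_i\le c_\bullet t_\lambda$. By Step 3, $\mathcal G(x_i)\le Ct_\lambda^{-1/2}$. The objective decreases along (2), so all later iterates and all minimizers lie in the set $\{\mathcal G\le\mathcal G(x_i)\}$. On this set,
$$
E(x)\le Ct_\lambda^{-1/2},\qquad N(x-x_0)\le Ct_\lambda^{-1/2}/\Lambda=Ct_\lambda^{1/4}.
$$
Condition (B1) gives $|x|^2\le C\sqrt{t_\lambda}$. Inequality (12), with $\varepsilon$ a large multiple of $t_\lambda^{-1/2}$, gives $|x|^2\ge c\sqrt{t_\lambda}$. This proves the claim on $R$.

The set has diameter $\mathcal D\le Ct_\lambda^{1/4}$ in the norm $N$. We finish with the sublevel-set argument of Moucer et al. (2024), restarted at $x_i$. Compare the step in (5) with a move by a fraction $s\in[0,1]$ towards a minimizer. By convexity, for $l\ge i$,
$$
\mathcal G(x_{l+1})-\mathcal G_\star\le(1-s)\big(\mathcal G(x_l)-\mathcal G_\star\big)+\frac{s^2\mathcal D^2}{2h}.
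$$
Taking $s=2/(l-i+2)$ gives, by induction, $\mathcal G(x_k)-\mathcal G_\star\le2\mathcal D^2/(t_k-t_i)$ for $k>i$. This is at most $C\sqrt{t_\lambda}/t_k$ when $t_k\ge2t_i$. When $t_i\le t_k<2t_i$, the same bound follows from $\mathcal G(x_k)\le\mathcal G(x_i)$. ∎
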